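# FINITE IDENTIFICATION OF TRANSFORMER STATES BY A ZERO TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two internal states of a Transformer are behaviorally equivalent when no admissible intervention tells them apart. Anonymous (2026) characterized this equivalence for pre-normalized decoders and proved that a fixed finite family of single-pass interventions decides it from the probability ratio of one token pair. That proof reconstructs each key–value cache by a multivariate Prony procedure. We give a shorter, self-contained proof in which no cache is reconstructed. The ratio measures an angle, so triangulation locates the residual. The difference of two caches is a sparse exponential sum, and one polynomial identity shows that it vanishes on an explicit grid only if the grouped caches agree. The hypotheses are unchanged, and the number of queries for $n$ keys of width $k$ falls from $O(n^3k^2)$ to $O(n^2k)$. A separate argument shows that the smaller family still has an explicit inverse and a full-rank differential.

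## 1 INTRODUCTION

Proving that measurements determine a state can be easier than computing the state from them. We use this distinction to simplify the main result, Theorem 3, of Anonymous (2026), hereafter *the source*. That theorem concerns a decoder with known weights and unknown activations. It says that finitely many prescribed interventions identify a reduced state, and that two activation states behave alike exactly when their reduced states agree.

Most of the work in the source's proof concerns the cache. Building on Vetterli et al. (2002) and Cuyt & Lee (2018), it constructs a library of directions, one of which separates every pair of distinct keys. It recognizes such a direction by maximizing a Hankel rank, using positivity of the multiplicities. It then solves a Hankel system and finds the roots of an annihilating polynomial. Three rounds of Vandermonde inversion, one of them on additional offset queries, give the multiplicities, keys, and values. We know of no other proof of the full statement.

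Other routes give parts of the result. He & Yu (2026) show that two appended values expose the numerator and denominator of a single attention head. They, and Jenkinson Alvarez (2026), compare caches through linear independence of exponentials on an open set of queries, which does not give a fixed finite family. General theorems of Sontag (2003) and Amir et al. (2023) give small generic families for analytic maps, but not explicit ones. Our proof invokes none of these results.

Our method is to subtract two caches with equal measurements and show that each coefficient of the difference is zero. For this, a direction need only separate one key from the rest, and we never have to recognize that direction from the data. Multiplicities and values become coordinates of one vector coefficient. The Hankel matrices, root finding, offset queries, and matrix inversions all drop out.

The ingredients have precedents. Zero tests for sparse sums go back to Grigoriev & Karpinski (1987) and Dress & Grabmeier (1989). Our Lemma 4 is a real-exponent form of the one-term isolation used by Klivans & Spielman (2001). Subtracting two candidates is standard; see Diederichs et al. (2021, Lemma 4). Counting bad directions for one point at a time is familiar in discrete tomography (Rényi, 1952; see Lester & Sørensen, 2026, Lemma 2.6), and our number of directions also occurs in Griesmaier & Schmiedecke (2016, Theorem 3.3). From the source we keep the reduced state, the translations, the two-value insertion, and the use of moment-curve directions. Proposition 1 condenses its sufficiency argument, and Lemma 3 is a geometric version of its residual calculation. Our contribution is the shorter route through the cache and the resulting smaller count.

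The main theorem is Theorem 5. Its entire proof is in Sections 3 and 4. Section 5 supplies the explicit inverse and the rank statement used elsewhere in the source; Theorem 5 does not depend on it.

## 2 Model, states, and controls

We restate the setting of the source. Arithmetic is exact and norms are Euclidean.

### 2.1 The decoder

The residual is $x\in\mathbb R^d$. Let $P=I$ for RMS normalization and $P=I-d^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ for layer normalization. Site $\iota$ computes

$$\mathsf N_\iota(x)=\frac{\Gamma_\iota Px}{\sqrt{\|Px\|^2/d+\epsilon_\iota}}+\beta_\iota,\qquad \epsilon_\iota>0 .$$

The network accesses $x$ only through *reads* of the form $R\,\mathsf N_\iota(x)+\text{const}$. The next-token distribution $\pi$ is the softmax of the final read $W_{\mathrm U}\mathsf N_f(x)+b_{\mathrm U}$. It is unchanged if this read is multiplied by the projection $\Pi$ that subtracts the mean logit.

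A cache group $c$ holds $n_c$ keys $\vartheta_i\in\mathbb R^{d_c}$, where $d_c\ge1$, with values $v_i$. It is shared by a set $\mathcal H(c)$ of heads. After the current entry is appended, head $h$ with query $q$ adds

$$O_h\,\frac{\sum_i e^{q^{\mathsf T}\vartheta_i}v_i}{\sum_i e^{q^{\mathsf T}\vartheta_i}}$$

to the residual. Native queries, keys, and values are reads, up to fixed linear maps that may depend on the position. A feed-forward branch applies a fixed function to its reads and writes through an output matrix and bias. Branches run in sequence or in parallel. Every head, feed-forward, and bias write has its own gate.

A head with $PO_h=0$ writes only into $\ker P$, which nothing reads. As in the source, we drop such heads and any group left without a head.

### 2.2 Token-entry states and admissible continuations

A token-entry state consists of an arbitrary residual and arbitrary cache entries. Its *type* specifies the execution location, position, cache lengths, and remaining horizon. We only compare states of the same type.

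An admissible continuation may run natively, force tokens, set gates, suppress cache writes, and replace queries or appended entries. Between components it may reset the residual to a constant, or translate it within the subspace $E$ defined next. An active head must have an entry to read. Controls cannot edit historical slots, inspect their order, or alter the final readout. They are chosen using only earlier tokens and controls. Each identification intervention is one forward pass from a fresh copy of the state.

## 3 The reduced state and its sufficiency

Let $S_c$ be the sum of the row spaces of the matrices $PO_h$, $h\in\mathcal H(c)$. Then

$$S_c^{\perp}=\bigcap_{h\in\mathcal H(c)}\ker PO_h. \tag{1}$$

For each distinct key $\kappa_j$ in group $c$, let $\mu_j\ge1$ be the number of slots holding it. Let $\omega_j$ be the orthogonal projection onto $S_c$ of the sum of their values. Write $\mathcal K_c$ for the set of triples $(\kappa_j,\mu_j,\omega_j)$, and put

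$$Z(q)=\sum_j\mu_je^{q^{\mathsf T}\kappa_j},\qquad N(q)=\sum_j\omega_je^{q^{\mathsf T}\kappa_j}\in S_c. \tag{2}$$

From now on, value reads are taken after projection onto $S_c$, and the final read after multiplication by $\Pi$. Let $E\subseteq\operatorname{ran}P$ be spanned by the rows of $R\Gamma_\iota P$ for all reads and the columns of $PW$ for all residual output matrices and biases $W$. Set $r=\dim E$. Let $u$ be the orthogonal projection of $x$ onto $E$, and let $\rho=\|Px-u\|^2$. The *reduced state* is

$$\Phi=\big(u,\rho,(\mathcal K_c)_c\big).$$

This is the source's $\Phi_p$, written without choosing bases of $E$ and $S_c$. If $E=\operatorname{ran}P$, then $\rho$ is identically zero.

Since $Px-u\perp E$, every read equals

$$\frac{R\Gamma_\iota P\,u}{\sqrt{(\|u\|^2+\rho)/d+\epsilon_\iota}}+\text{const}. \tag{3}$$

Every write or admissible translation adds to $x$ a vector $z$ with $Pz\in E$. It therefore acts by

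$$(u,\rho)\longmapsto(u+Pz,\rho). \tag{4}$$

**Proposition 1 (Sufficiency).** *States with the same type and the same $\Phi$ give the same probabilities under every admissible continuation.*

*Proof.* Run both states along the same token string, so that they receive the same controls. We check that each step preserves equality of $\Phi$.

By (3), all reads agree. Hence so do the feed-forward outputs, the queries, and the appended keys and projected values, whether native or replaced. Appending equal entries keeps the triples equal. By (1), the image under $P$ of a head's write is $PO_hN(q)/Z(q)$, which depends only on the query and the current triples. Thus all gated writes and translations have the same $Pz$ in both runs, and (4) applies. A reset or a new token embedding makes the residuals identical. Finally, the centered logits are a read, so the next-token probabilities agree at every step. □

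## 4 Finite identification from one probability ratio

**Assumption 2 (Nonzero terminal readout).** The matrix $\Pi W_{\mathrm U}\Gamma_fP$ is nonzero. All translations in $E$ and all replacement queries in some open ball about zero are admissible.

This is Assumption 2 of the source, whose matrix $A$ represents the restriction of $\Pi W_{\mathrm U}\Gamma_fP$ to $E$. That restriction is nonzero exactly when the matrix is, because its rows lie in $E$.

### 4.1 Triangulating the residual

The columns of $\Pi W_{\mathrm U}\Gamma_fP$ sum to zero and are not all zero. So two rows, indexed by tokens $j_+$ and $j_-$, have a nonzero difference $\ell\in E$. Fix these tokens and an orthonormal basis $e_1=\ell/\|\ell\|,e_2,\dots,e_r$ of $E$. If the final residual has statistics $(u,\rho)$, then (3) gives

$$\log\frac{\pi_{j_+}}{\pi_{j_-}}=\text{const}+\sqrt d\,\|\ell\|\cos\angle(e_1,X),\qquad X=\big(u,\sqrt{\rho+d\epsilon_f}\big)\in E\oplus\mathbb R. \tag{5}$$

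The ratio thus measures the angle between $e_1$ and $X$. Let $\Delta=\{0,e_2,\dots,e_r\}+\{0,e_1\}$, a set of $2r$ translations.

**Lemma 3 (Triangulation).** *The ratios at $(u+\delta,\rho)$, for $\delta\in\Delta$, determine $(u,\rho)$.*

*Proof.* For $\delta\in\{0,e_2,\dots,e_r\}$, consider the triangle with apex $X$ and base vertices $-\delta$ and $-\delta-e_1$. It is nondegenerate because $X\notin E$. Its base has length one, and the ratios at $\delta$ and $\delta+e_1$ give its two base angles. This determines its other sides, $\|X+\delta\|$ and $\|X+\delta+e_1\|$. In particular, we know $\|X\|$ and every $\|X+e_i\|$. Now use

$$2e_i^{\mathsf T}u=\|X+e_i\|^2-\|X\|^2-1,\qquad \rho=\|X\|^2-\|u\|^2-d\epsilon_f.\qquad\square$$

### 4.2 A zero test for exponential sums

For integers $n,k\ge1$ and a scale $\gamma>0$, put $a_t=\gamma(1,t,\dots,t^{k-1})\in\mathbb R^k$ and

$$Q(n,k)=\{\,ma_t:\ m=0,\dots,2n-1,\ \ t=0,\dots,(2n-1)(k-1)\,\}. \tag{6}$$

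We take $\gamma$ small enough that this grid lies in the query ball.

**Lemma 4 (Zero test).** *Let $f(q)=\sum_{j=1}^g z_je^{q^{\mathsf T}\kappa_j}$ have $g\le2n$ distinct exponents $\kappa_j\in\mathbb R^k$ and vector coefficients $z_j$. If $f$ vanishes on $Q(n,k)$, then every $z_j$ is zero.*

*Proof.* By symmetry it suffices to treat $z_1$. For $j\ge2$, the expression $a_t^{\mathsf T}(\kappa_j-\kappa_1)$ is a nonzero polynomial in $t$ of degree at most $k-1$. Together these polynomials have at most $(2n-1)(k-1)$ roots, so some $t$ in (6) is a root of none. For this $t$, put

$$\lambda_j=e^{a_t^{\mathsf T}\kappa_j},\qquad p(Y)=\prod_{j\ge2}(Y-\lambda_j)=\sum_{m<g}p_mY^m .$$

Then $p(\lambda_1)\ne0$, and

$$\sum_{m<g}p_m\,f(ma_t)=\sum_jp(\lambda_j)\,z_j=p(\lambda_1)\,z_1. \tag{7}$$

The left side is zero, so $z_1=0$. □

### 4.3 Comparing two states

**Theorem 5 (Finite identification and behavioral equivalence).** *Suppose Assumption 2 holds, and fix a type.*

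*(i) There is a fixed family of at most*

$$2r\Big[1+\sum_{c:\,n_c>0}\big(|\mathcal H(c)|+1\big)M_c\Big],\qquad M_c=2n_c+(2n_c-1)^2(d_c-1), \tag{8}$$

*single-pass interventions whose ratios $\pi_{j_+}/\pi_{j_-}$ determine $\Phi$ at every token-entry state of that type. Moreover, $M_c<J_cn_c(d_c+2)$, where $J_c=1+(d_c-1)\binom{n_c}{2}$. Hence (8) is at most the source's bound (10).*

*(ii) For every $H\ge1$, two such states give the same final probabilities under all admissible continuations of length at most $H$ if and only if they have the same $\Phi$.*

*Proof.* **The family.** For each $\delta\in\Delta$, one pass translates the residual by $\delta$ and closes every gate. It ends at $(u+\delta,\rho)$.

For each nonempty group $c$, fix a head $h_0$ and a value $b_0\in S_c$ with $PO_{h_0}b_0\ne0$. Let $(h,b)$ range over $(h_0,b_0)$ and the pairs $(h,0)$ with $h\in\mathcal H(c)$. For each such pair, each $q\in Q(n_c,d_c)$, and each $\delta\in\Delta$, run the following pass. Reset the residual to $\delta$, append key $0$ with value $b$ to group $c$, and give head $h$ the query $q$. Close all other gates and suppress all other cache writes. This pass ends at $(w_{h,b}(q)+\delta,\,0)$, where

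$$w_{h,b}(q)=PO_h\,\frac{N(q)+b}{Z(q)+1}$$

and $Z,N$ belong to the cache before insertion.

**Identification.** Suppose two states give the same ratios on this family. By Lemma 3 they have the same $(u,\rho)$ and the same vectors $w_{h,b}(q)$. Fix a nonempty group. We have

$$w_{h_0,b_0}(q)-w_{h_0,0}(q)=\frac{PO_{h_0}b_0}{Z(q)+1},\qquad \big(Z(q)+1\big)\,w_{h,0}(q)=PO_hN(q). \tag{9}$$

The first identity determines $Z(q)$. The second then determines $N(q)\in S_c$, by (1). Marking the second state with primes, we conclude that

$$f=(Z-Z',\;N-N')$$

vanishes on $Q(n_c,d_c)$. This is an exponential sum over the at most $2n_c$ keys occurring in either cache. Its coefficient at a key is $(\mu-\mu',\,\omega-\omega')$, where a cache lacking that key contributes $(0,0)$. By Lemma 4 all coefficients vanish, so $\mathcal K_c=\mathcal K_c'$.

**The count.** Write $n=n_c$ and $k=d_c$. Counting the origin once, the grid has at most $1+(2n-1)\big(1+(2n-1)(k-1)\big)=M_c$ points, which gives (8). Since $(2n-1)^2=1+8\binom n2$,

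$$M_c=(2n+k-1)+8(k-1)\tbinom n2<n(k+2)+n(k+2)(k-1)\tbinom n2=J_c\,n(k+2).$$

Here the second terms vanish unless $n,k\ge2$, and in that case $8\le n(k+2)$.

**Equivalence.** Each pass above is an admissible continuation of length one. So equal behavior implies equal $\Phi$. Proposition 1 gives the converse. □

The argument covers repeated keys, zero value sums, $\rho=0$, and rank-one readouts without separate cases. For $10^3$ keys of width $128$, the grid has about $5.1\times10^8$ queries, against about $8.2\times10^{12}$ in the source's bound.

The source's reset-free variant also carries over. If each reset to $\delta$ is replaced by a translation by $\delta$, the pass ends at $(u+w_{h,b}(q)+\delta,\rho)$. Lemma 3 determines $u+w_{h,b}(q)$, and $u$ is already known.

## 5 An explicit inverse and the local rank

Besides its Theorem 3, the source provides a reconstruction procedure, and its approximation bound uses full rank of the observation Jacobian. Both remain available for the smaller family. The product used below to recover the keys is a standard device for multisymmetric invariants; see Draisma et al. (2008) and Tabaghi & Wang (2023).

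A *regular chart* fixes the multiplicities and a local labeling of the distinct keys. Its coordinates are $u$, the $\kappa_j$, the $\omega_j$, and also $\rho>0$ when $E\ne\operatorname{ran}P$.

**Proposition 6 (Inverse and differential).** *For the family of Theorem 5, $\Phi$ can be computed from the ratios by elementary functions, polynomial interpolation, and polynomial factorization. On every regular chart, the map from $\Phi$ to the ratios has injective differential, and hence a smooth local left inverse.*

*Proof.* The law of sines in Lemma 3, followed by (9), expresses $u$, $\rho$, and the grid values of $Z$ and $N$ as explicit functions of the ratios. These functions are smooth near any exact observation, since the triangles are nondegenerate and $1/(Z+1)>0$. Fix a nonempty group with $n$ slots, key width $k$, and $g\le n$ distinct keys.

*Inverse.* For each $t=0,\dots,n(k-1)$, the values $Z(a_t),\dots,Z(na_t)$ are the first $n$ power sums of the $n$ numbers $e^{a_t^{\mathsf T}\vartheta_i}$. Newton's identities give the monic polynomial with these numbers as roots. Taking logarithms of its roots gives

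$$F(Y,t)=\prod_{i=1}^n\big(Y-a_t^{\mathsf T}\vartheta_i\big)$$

at that $t$. The degree of $F$ in $t$ is at most $n(k-1)$, so interpolation gives $F\in\mathbb R[Y,t]$. By unique factorization, its irreducible factors, taken monic in $Y$, give the keys with their multiplicities. Once the keys are known, identity (7) with $f=N$ gives each $\omega_j$.

*Differential.* Let dots denote derivatives along a tangent vector in the kernel. By the first paragraph, $\dot u=0$, $\dot\rho=0$, and $\dot Z$ and $\dot N$ vanish on the grid. Among $t=0,\dots,n(k-1)$, at most $(n-1)(k-1)$ values satisfy $a_t^{\mathsf T}\kappa_j=a_t^{\mathsf T}\kappa_1$ for some $j\ge2$. At least $k$ values remain. For each of them, define $\lambda_j$ and $p$ as in Lemma 4. Since $\dot Z(ma_t)=m\sum_j\mu_j\lambda_j^m\,a_t^{\mathsf T}\dot\kappa_j$,

$$0=\sum_{m<g}\frac{p_m}{m+1}\,\dot Z\big((m+1)a_t\big)=\mu_1\lambda_1\,p(\lambda_1)\;a_t^{\mathsf T}\dot\kappa_1 .$$

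The polynomial $a_t^{\mathsf T}\dot\kappa_1$ has degree below $k$ and at least $k$ roots, so $\dot\kappa_1=0$. The same holds for every key. Then $\dot N(q)=\sum_j\dot\omega_je^{q^{\mathsf T}\kappa_j}$, and Lemma 4 gives $\dot\omega_j=0$. The differential is therefore injective, and the inverse function theorem gives the local left inverse. □

## 6 Scope, Limitations, and Conclusion

The source's identification theorem follows from three elementary facts. A side and its two adjacent angles determine a triangle. Two inserted values separate an attention numerator from its denominator. A nonzero exponential sum with at most $2n$ terms cannot vanish on the grid (6). The last fact replaces the entire cache reconstruction in the original proof.

We retain the source's assumptions of exact arithmetic and internal controls, and we make no claim about numerical stability or prompt-only access. We do not claim that the count (8) is optimal. The singular values in the source's approximation bound depend on the measurement family, so their values for our family may differ, although the rank is the same.
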